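\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\fA}{\mathfrak A}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Identification of the coefficient for fractional and regional fractional
$p$-Laplace equations from one state: Generic uniqueness and the even exponents}
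\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract\quad}
We ask whether one state, together with the force that produces it, determines the even
coefficient $\kappa(x-y)$ of a fractional or regional fractional $p$-Laplace equation. Here
$0<s<1$, $p\ge2$, and $\Omega\subset\RR^N$, $N\ge2$, is a bounded Lipschitz domain. If $p$ is
not an even integer, we prove that a generic state, in the sense of Baire, determines a bounded
measurable $\kappa$ on all of $\Omega-\Omega$. If also $sp<N$, then one generic force
distinguishes any two coefficients that differ on $\Omega-\Omega$ and whose kernels have a
bounded difference. This force can be taken in $L^2(\Omega)$ when $2sp<N$. If $p$ is an even
integer and $N\ge2p-2$, which includes the linear case, uniqueness for the fractional equation
fails on an open dense set of states. Even exponents in lower dimensions are left open. Under our
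uniqueness conditions, the optimal controls of Antil and Warma converge to the true coefficient as
the noise and a suitably chosen penalty tend to zero.

\medskip
\noindent{\bfseries AMS subject classification\quad} 35R11, 35R30, 49J20, 49N45.

\section{Introduction}

Let $\Omega\subset\RR^N$, $N\ge2$, be a bounded Lipschitz domain, let $0<s<1$ and let
$2\le p<\infty$. We consider the {\bf state equation}
\begin{equation}\label{state}
C_{N,p,s}\,\mathrm{P.V.}\int_{\cO}\kappa(x-y)
\frac{|u(x)-u(y)|^{p-2}(u(x)-u(y))}{|x-y|^{N+sp}}\,dy+u(x)=f(x),\qquad x\in\Omega .
\end{equation}
In the {\bf regional case}, $\cO=\Omega$ and $u=0$ on $\partial\Omega$. In the
{\bf fractional case}, $\cO=\RR^N$ and $u=0$ outside $\Omega$. The {\bf coefficient} $\kappa$ is
even, measurable, and lies between two positive constants. The interactions between points of
$\Omega$ involve its values on the {\bf difference set}
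\[
D:=\Omega-\Omega=\{x-y:\ x,y\in\Omega\}.
\]

Antil and Warma \cite{AW} proposed to find $\kappa$ from a given {\bf force} $f$ and a given
{\bf target} $\xi$ by solving an {\bf optimal control problem (OCP)} of the form
\begin{equation}\label{ocp}
\text{minimize}\quad\frac12\int_\Omega|u-\xi|^2\,dx+\gamma\int_D|\nabla\kappa|
\quad\text{subject to \eqref{state} and }\xi_1\le\kappa\le\xi_2 .
\end{equation}
(They take $\gamma=1$ and measure the variation on $\Omega$. We measure it on $D$, where the
coefficient acts.) Extending the work \cite{CKL} on the $p$-Laplacian, they proved that minimizers
exist and can be approximated by regularization. Their cost functional involves only one state.
This raises a question that is not discussed there:
\begin{center}
\emph{Do one force $f$ and its state $u$ determine the coefficient $\kappa$ on $D$?}
\end{center}

Counting unknowns suggests that they do not. On a lattice of mesh $\rho$, equation \eqref{state}
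gives about $|\Omega|\rho^{-N}$ linear equations for about $\frac12|D|\rho^{-N}$ values of
$\kappa$, and $\frac12|D|\ge2^{N-1}|\Omega|$ by the Brunn--Minkowski inequality. We show that the
count gives the right answer for the linear fractional equation, and the wrong answer whenever
$p$ is not an even integer. More precisely, we prove the following.
\begin{itemize}
\item If $p\notin2\NN$, a generic state determines $\kappa$ on $D$. No regularity or radial
symmetry of $\kappa$ is needed, and the state may be smooth (Theorem \ref{thm-state}).
\item If $p\notin2\NN$ and $sp<N$, a generic force, chosen independently of $\kappa$, does the same
among all kernels with a common singular part (Theorem \ref{thm-force}).
\item If $p\in2\NN$ and $N\ge2p-2$, uniqueness fails in the fractional case on an open dense set
of states. The same happens in the regional case if $\Omega$ is a ball and $N\ge2p-1$
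(Theorem \ref{thm-even}).
\end{itemize}

The closest earlier work on interior data concerns linear operators. D'Elia and Gunzburger
\cite{DG} estimate a nonlocal diffusion coefficient by optimal control. Lu, An and Yu \cite{LAY}
show that finitely many pairs $(u,f)$ identify a radial kernel up to the null space of an integral
operator built from the data. Our theorems decide, generically and for non-radial kernels, whether
the corresponding null space is trivial. For the fractional $p$-Laplacian, Kar, Lin and Zimmermann
\cite{KLZ} recover the diagonal values of a two-point coefficient on the measurement set, and
everywhere if these values are real analytic. They use the exterior Dirichlet-to-Neumann map, that
is, infinitely many measurements. Exterior measurements also determine the angular density of a
linear stable operator in the settings of \cite{Lin}, and a single one determines a potential in
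the fractional Schr\"odinger equation \cite{GRSU}. We know of no earlier result that recovers a
measurable kernel of a fractional $p$-Laplacian from one solution.

That nonlinearity can help in an inverse problem is a principle going back at least to
\cite{KLU}. Here it enters through one fact: $|t|^{p-2}t$ is a polynomial exactly when $p$ is an
even integer. The even exponents are exceptional for a similar reason in the equimeasurability
theorem of Plotkin and Rudin \cite{Rud}, and Lemma \ref{lem-rudin} is a version of that theorem.
Our counterexamples use zeros of Fourier transforms, as is classical for the Pompeiu problem
\cite{Zal}.

Section \ref{s-prelim} fixes the notation and collects basic facts about \eqref{state}. The results
are stated in Section \ref{s-main}, and the three theorems are proved in Sections \ref{s-state},
\ref{s-force} and \ref{s-even}. Section \ref{s-ocp} applies them to the {\bf OCP}.

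\section{Notation and Preliminaries}\label{s-prelim}

\subsection{Function spaces}

We write
\[
J(t):=|t|^{p-2}t,\qquad K(h):=C_{N,p,s}|h|^{-N-sp},\qquad
[v]^p:=\int_\cO\int_\cO|v(x)-v(y)|^pK(x-y)\,dxdy .
\]
Functions on $\Omega$ are extended by zero. Let $V$ be the closure of $C_c^\infty(\Omega)$ in
$W^{s,p}(\cO)$, and let $V^*$ be its dual. (In the regional case with $sp\le1$ the boundary
condition is void. This plays no role below.) By the Poincar\'e inequality,
$[v]+\|v\|_{L^2(\Omega)}$ is an equivalent norm on $V$. The space $V$ is stable under
multiplication by bounded Lipschitz functions and under composition with Lipschitz functions that
vanish at $0$. If $sp<N$, we set $p^\star:=Np/(N-sp)$ and $q_0:=p^\star/(p^\star-1)$. Then
$V\hookrightarrow L^{p^\star}(\Omega)$ by \cite[Theorem 6.7]{NPV}, and $q_0<N/(sp)$.

Let $X$ be the closure of $C_c^\infty(\Omega)$ in the Fr\'echet space $C^\infty(\RR^N)$. Its
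elements vanish to infinite order on $\partial\Omega$, and $X$ embeds continuously in $V$. A set is
{\bf residual} if it contains a dense $G_\delta$ set, and a property is {\bf generic} if it holds
on a residual set.

\subsection{The state equation}

Let $\Lambda$ be the space of even real functions in $L^\infty(\RR^N)$. For $0<\alpha\le\beta$ put
$\fA_{\alpha,\beta}:=\{\kappa\in\Lambda:\alpha\le\kappa\le\beta\}$, and let $\fA$ be the union of
these sets. For $\lambda\in\Lambda$ define $A_\lambda:V\to V^*$ by
\[
\langle A_\lambda u,\varphi\rangle:=\frac12\int_\cO\int_\cO(\lambda K)(x-y)\,
J(u(x)-u(y))\,(\varphi(x)-\varphi(y))\,dxdy .
\]
This is linear in $\lambda$, and H\"older's inequality gives
\begin{equation}\label{A-cont}
\|A_\lambda u-A_\lambda v\|_{V^*}\le C\|\lambda\|_\infty([u]+[v])^{p-2}[u-v].
\end{equation}
If $k:=\lambda K$ is bounded, then $k\in L^1(\RR^N)$ and
\begin{equation}\label{A-point}
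A_\lambda u(x)=\int_\cO k(x-y)J(u(x)-u(y))\,dy\quad\text{for a.e. }x\in\Omega .
\end{equation}

For $\kappa\in\fA$ and $f\in V^*$, the theory of monotone operators gives a unique solution
$u=S(\kappa,f)\in V$ of $A_\kappa u+u=f$. This is the weak solution of \eqref{state}. The inequality
$(J(a)-J(b))(a-b)\ge c|a-b|^p$ yields, uniformly for $\kappa\in\fA_{\alpha,\beta}$,
\begin{equation}\label{S-cont}
\|S(\kappa,f)-S(\kappa,g)\|_V\le C\big(\|f-g\|_{V^*}^{1/(p-1)}+\|f-g\|_{V^*}\big).
\end{equation}
By \eqref{A-cont} and \eqref{S-cont}, $S(\kappa,\cdot):V^*\to V$ is a homeomorphism.

Let $\widetilde A_\lambda$ be the operator with $\cO$ replaced by $\RR^N$. As distributions in
$\Omega$,
\begin{equation}\label{reg-frac}
A_\lambda u=\widetilde A_\lambda u-b_\lambda J(u),\qquad
b_\lambda(x):=\int_{\RR^N\setminus\cO}(\lambda K)(x-y)\,dy .
\end{equation}
The function $b_\lambda$ is continuous in $\Omega$, and
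$|b_\lambda|\le C\|\lambda\|_\infty\dist(\cdot,\partial\Omega)^{-sp}$.

\begin{lemma}\label{lem-basic}
The following statements hold.
\begin{enumerate}
\item If $\chi\in C_c^\infty(\RR^N)$ and $\chi_r:=\chi((\cdot-y)/r)$, then
$\|\widetilde A_\lambda\chi_r\|_\infty\le C_\chi\|\lambda\|_\infty r^{-sp}$. Moreover,
$A_\lambda u\in L^\infty(\Omega)$ for all $u\in X$.
\item Let $\kappa\in\fA$, $f\in L^\infty(\Omega)$ and $M\ge0$. If $f\le M$, then $S(\kappa,f)\le M$.
If $f\ge-M$, then $S(\kappa,f)\ge-M$.
\item If $sp<N$ and $f\in L^\infty(\Omega)$, the functions $S(\kappa,f)$,
$\kappa\in\fA_{\alpha,\beta}$, are equicontinuous on compact subsets of $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $p\ge2$, we have
$|J(\chi_r(x)-\chi_r(x+h))+J(\chi_r(x)-\chi_r(x-h))|\le C_\chi\min\{1,|h/r|^p\}$. As $\lambda$ is
even, integration in $h$ gives the first claim. The second follows from \eqref{reg-frac}.

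(b) Test the equation for $u=S(\kappa,f)$ with $(u-M)_+$, respectively with $(-u-M)_+$.

(c) By (b) and \eqref{reg-frac}, $u$ and $\widetilde A_\kappa u=f-u+b_\kappa J(u)$ are bounded on
every open $\Omega'\Subset\Omega$, uniformly in $\kappa$. We apply \cite[Theorem 2.4]{Coz} in
$\Omega'$. That theorem states that weak solutions of equations with a symmetric measurable kernel
comparable to $K$ and a bounded right-hand side are locally H\"older continuous. For a bounded
solution, its estimate depends only on $N,s,p$, the comparability constants, the distance to
$\partial\Omega'$, and the supremum norms of the solution and the right-hand side.
\end{proof}

\subsection{Determining states}

\begin{definition}
A function $u\in V$ is {\bf determining} if every $\lambda\in\Lambda$ with $A_\lambda u=0$
vanishes a.e.\ in $D$.
\end{definition}

If $S(\kappa_1,f)=S(\kappa_2,f)=u$, then $A_{\kappa_1-\kappa_2}u=0$. So a determining target is
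attained by at most one coefficient on $D$, whatever the force. The set $D$ cannot be enlarged.
Indeed, if $\lambda=0$ on $D$, then $A_\lambda u=0$ in the regional case, and
$A_\lambda u=J(u)\int_{\RR^N\setminus D}\lambda K\,dh$ in the fractional case.

\section{The main results}\label{s-main}

\begin{assumption}
From now on, $N\ge2$, $0<s<1$, $2\le p<\infty$, and $\Omega\subset\RR^N$ is a bounded connected open
set with Lipschitz boundary. Unless one case is singled out, all statements cover both the regional
and the fractional case.
\end{assumption}

\subsection{Uniqueness}

\begin{theorem}\label{thm-state}
Let $p\notin2\NN$. The determining states form a dense $G_\delta$ subset of $V$, and those in $X$
form a dense $G_\delta$ subset of $X$. Consequently, for each $\kappa\in\fA$ there is a residual
set of forces $f\in V^*$, which contains bounded functions, such that
\[
\kappa'\in\fA,\quad S(\kappa',f)=S(\kappa,f)\qquad\Longrightarrow\qquad
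\kappa'=\kappa\ \text{ a.e.\ in }D .
\]
\end{theorem}

In Theorem \ref{thm-state} the good states do not depend on $\kappa$, but the good forces may. The
next theorem provides forces that work for all coefficients at once.

\begin{theorem}\label{thm-force}
Let $p\notin2\NN$ and $sp<N$. Let $Y=V^*$, or $Y=L^q(\Omega)$ with $q_0\le q<N/(sp)$. There is a
residual set of forces $f\in Y$ with the following property. If $\kappa_1,\kappa_2\in\fA$ satisfy
\[
(\kappa_1-\kappa_2)K\in L^\infty(\RR^N)\qquad\text{and}\qquad S(\kappa_1,f)=S(\kappa_2,f),
\]
then $\kappa_1=\kappa_2$ a.e.\ in $D$.
\end{theorem}

The choice $Y=L^2(\Omega)$ is allowed when $2sp<N$. The condition on $\kappa_1-\kappa_2$ holds, for
instance, if the two coefficients agree near the origin.

\subsection{Non-uniqueness for even exponents}

\begin{theorem}\label{thm-even}
Let $p\in2\NN$. In the fractional case assume that $N\ge2p-2$. In the regional case assume that
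$\Omega$ is a ball and $N\ge2p-1$. For each $n\in\NN$ there is an open dense set
$\mathcal U_n\subset V$, with $\mathcal U_n\cap X$ dense in $X$, such that every $u\in\mathcal U_n$
satisfies $A_\lambda u=0$ for all $\lambda$ in an $n$-dimensional space of functions of the form
\begin{equation}\label{null}
\lambda(h)=\one_D(h)\,|h|^{N+sp}\sum_{\nu=0}^nc_\nu\cos(\zeta_\nu\cdot h),
\qquad c_\nu\in\RR,\quad\zeta_\nu\in\RR^N .
\end{equation}
Consequently, for each $\kappa\in\fA$ there is an open dense set of $f\in V^*$ for which
$S(\kappa+t\lambda,f)=S(\kappa,f)$ for some such $\lambda\ne0$ and all small $|t|$.
\end{theorem}

The functions \eqref{null} are Lipschitz on $D$, and $\lambda K$ is bounded. An open dense subset
of $V^*$ meets each space $Y$ above in a nonempty open set. So the conclusions of Theorems
\ref{thm-state} and \ref{thm-force} are both false in the range of Theorem \ref{thm-even}.

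\subsection{The optimal control problem}

Let $\xi_1,\xi_2\in\fA$ with $\xi_1\le\xi_2$, and with $\xi_1=\xi_2$ outside $D$. The admissible set
for \eqref{ocp} is
$\fA_{ad}:=\{\kappa\in\Lambda:\ \xi_1\le\kappa\le\xi_2,\ \kappa|_D\in BV(D)\}$.

\begin{corollary}\label{cor-ocp}
Let $\kappa^\dagger\in\fA_{ad}$, $f\in V^*$ and $u^\dagger=S(\kappa^\dagger,f)$. Assume either that
$u^\dagger$ is determining, or that $f$ has the property in Theorem \ref{thm-force} and
$\xi_1=\xi_2$ near the origin. Let $\kappa_n$ solve \eqref{ocp} with target
$\xi^{(n)}\in L^2(\Omega)$ and weight $\gamma_n>0$, where $\gamma_n\to0$ and
$\gamma_n^{-1}\|\xi^{(n)}-u^\dagger\|_{L^2(\Omega)}^2\to0$. Then
\[
\kappa_n\to\kappa^\dagger\ \text{ in }L^1(D)\qquad\text{and}\qquad
\int_D|\nabla\kappa_n|\to\int_D|\nabla\kappa^\dagger| .
\]
\end{corollary}

\begin{remark}[What is not covered]\rm
We do not settle the even exponents outside the range of Theorem \ref{thm-even}, for example $p=4$
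and $N=3$, and we do not treat $N=1$. We do not know whether Theorem \ref{thm-force} holds for
$sp\ge N$, or without the bound on $(\kappa_1-\kappa_2)K$. The results are generic and
qualitative. They give no stability estimate, and they do not decide the question for a prescribed
force such as $f=1$.
\end{remark}

\section{Proof of Theorem \ref{thm-state}}\label{s-state}

In this section $p\notin2\NN$. Where a smooth state crosses zero, the equation $A_\lambda u=0$
acquires a singular term. Its coefficient is an integral of $\lambda K$ over the whole zero set of
$u$. We first compute this term and then vary the zero set.

\subsection{The singularity at a zero of the state}

Fix an integer $n>p-1$. Since $J$ is not a polynomial on $(-1,1)$, there is
$\omega\in C_c^\infty(-1,1)$ with
\[
\int\omega(t)\,t^i\,dt=0\quad(0\le i<n),\qquad\int\omega(t)J(t)\,dt=1 .
\]
For $g\in C^n([-1,1])$ and $0<r\le1$ set
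$L_r(g):=r^{1-p}\int\omega(t)J(g(rt))\,dt$.

\begin{lemma}\label{lem-L}
If $\|g\|_{C^n}\le H$, then $|L_r(g)|\le C_H$ for all $0<r\le1$. As $r\to0$, $L_r(g)$ tends to
$J(g'(0))$ if $g(0)=0$, and to $0$ if $g(0)\ne0$.
\end{lemma}

\begin{proof}
Put $g_r(t):=g(rt)/r$. Then $L_r(g)=\int\omega J(g_r)\,dt$ and $|g_r^{(i)}|\le Hr^{i-1}$ for
$0\le i\le n$. If $|g_r|\le1$ somewhere on $[-1,1]$, then $|g_r|\le1+2H$ everywhere, and the bound
is clear. Otherwise $1\le|g_r|\le H/r$ on $[-1,1]$. Taylor's formula and the chain rule then give
\[
|L_r(g)|\le C\sup|(J\circ g_r)^{(n)}|\le C_H\sup\sum_{l=1}^n|g_r|^{p-1-l}\,r^{n-l}.
\]
The terms with $l\ge p-1$ are at most $1$, and the others are at most $C_Hr^{n-p+1}$. This proves
the bound.

If $g(0)\ne0$, then $|g_r|$ is comparable to $1/r$ for small $r$, so every term is
$O(r^{n-p+1})$. If $g(0)=0$, then $g_r(t)\to g'(0)t$ uniformly, and
$J(g'(0)t)=J(g'(0))J(t)$.
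\end{proof}

\begin{proposition}\label{prop-nodal}
Let $u\in C_c^\infty(\Omega)$. Suppose that $u(x)=c\,(x_1-z_1)$ in a ball
$B(z,2\delta)\subset\Omega$, with $c\ne0$. If $\lambda\in\Lambda$ and $A_\lambda u=0$, then
\[
\int_{\{y\in\cO:\ u(y)=0\}}(\lambda K)(y-z)\,dy=0 .
\]
\end{proposition}

\begin{proof}
The integral converges, because $\{u=0\}\cap B(z,2\delta)$ is a null set. Write $k:=\lambda K$. For
$x\in B(z,\delta)$ and $|h|<\delta$, the function $k(h)J(u(x)-u(x+h))=k(h)J(-ch_1)$ is odd in $h$,
so it does not contribute to the principal value. By \eqref{reg-frac},
\begin{equation}\label{far}
\int_{|h|>\delta}k(h)J(u(x)-u(x+h))\,dh-b_\lambda(x)J(u(x))=0
\end{equation}
for a.e.\ $x\in B(z,\delta)$. The left side is continuous, so this holds for all such $x$.

Take $x=z+rte_1$ with $r$ small, multiply \eqref{far} by $r^{1-p}\omega(t)$, and integrate in $t$.
With $g_h(t):=u(z+te_1)-u(z+h+te_1)$ we obtain
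\[
\int_{|h|>\delta}k(h)L_r(g_h)\,dh=J(c)\int\omega(t)J(t)\,b_\lambda(z+rte_1)\,dt .
\]
The functions $g_h$ are bounded in $C^n$, and $g_h(0)=-u(z+h)$. Since $\nabla u=0$ a.e.\ on
$\{u=0\}$, we have $g_h'(0)=c$ for a.e.\ $h$ with $u(z+h)=0$. Let $r\to0$. Lemma \ref{lem-L} and
dominated convergence give
\[
J(c)\int_{\{y\in\RR^N:\ u(y)=0\}}k(y-z)\,dy=J(c)\,b_\lambda(z).
\]
The number $b_\lambda(z)$ is the part of this integral over $\RR^N\setminus\cO$, and $J(c)\neq0$.
\end{proof}

\subsection{Two auxiliary results}

The first lemma says that every difference is realized by two points near the boundary. This is
where we use $N\ge2$ and the connectedness of $\Omega$.

\begin{lemma}\label{lem-collar}
If $F\subset\Omega$ is compact and $G:=\Omega\setminus F$, then $G-G=D$.
\end{lemma}

\begin{proof}
Clearly $0\in G-G\subset D$. Suppose that $h\in D\setminus(G-G)$. Then $h\ne0$, and the nonempty open
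set $\Omega\cap(\Omega-h)$ is contained in the compact set
$F\cup(F-h)\subset\Omega\cup(\Omega-h)$. Let $W$ be a component of $\Omega\cap(\Omega-h)$. Each
point of $\partial W$ lies in $\Omega\cup(\Omega-h)$, and hence in exactly one of the closed sets
$\partial\Omega$ and $\partial\Omega-h$.

Let $U$ be the unbounded component of $\RR^N\setminus\overline W$. Since $N\ge2$, it is unique and
$\RR^N\setminus U\subset\conv\overline W$. The closed connected sets $\overline U$ and
$\RR^N\setminus U$ cover $\RR^N$. Their intersection $\partial U$ is therefore connected, because
$\RR^N$ is unicoherent \cite[\S57]{Kur}. As $\partial U\subset\partial W$, either
$\partial U\subset\partial\Omega$ or $\partial U\subset\partial\Omega-h$.

In the first case, the connected set $\Omega$ misses $\partial U$ and contains $W$, so it misses
$U$. Hence $\conv\overline\Omega\subset\conv\overline W\subset\conv\overline\Omega-h$. This is
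impossible for a compact set and $h\ne0$. The second case is symmetric.
\end{proof}

For $u\in V$ and $\psi\in L^1(\RR^N)$ define
\[
\cM(u,\psi):=\sup\Big\{\int\lambda\psi\,dh:\ \lambda\in\Lambda,\ \|\lambda\|_\infty\le1,\
A_\lambda u=0\Big\}.
\]
This is a seminorm in $\psi$, and $\cM(u,\psi)\le\|\psi\|_{L^1}$.

\begin{lemma}\label{lem-usc}
For each $\psi\in L^1(\RR^N)$, the function $\cM(\cdot,\psi)$ is upper semicontinuous on $V$.
\end{lemma}

\begin{proof}
Let $u_j\to u$ in $V$, and let $\lambda_j\in\Lambda$ satisfy $\|\lambda_j\|_\infty\le1$ and
$A_{\lambda_j}u_j=0$. Along a subsequence, $\lambda_j\to\lambda$ weakly$^*$ in $L^\infty$, with
$\lambda\in\Lambda$ and $\|\lambda\|_\infty\le1$. By \eqref{A-cont}, $A_{\lambda_j}u\to0$ in $V^*$.
For fixed $\varphi\in V$, Fubini's theorem shows that
$\lambda\mapsto\langle A_\lambda u,\varphi\rangle$ is integration against an $L^1$ function. Hence
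$A_\lambda u=0$, and $\lim\int\lambda_j\psi=\int\lambda\psi\le\cM(u,\psi)$ along the subsequence.
\end{proof}

\subsection{Density of the determining states}

\begin{proposition}\label{prop-dense}
Let $u_0\in C_c^\infty(\Omega)$, $\psi\in C_c(D\setminus\{0\})$ and $\varepsilon>0$. Every
neighborhood of $u_0$ in $X$ contains a function $v\in C_c^\infty(\Omega)$ with
$\cM(v,\psi)<\varepsilon$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We set up a grid. Let $G:=\Omega\setminus\supp u_0$ and
$G_\tau:=\{x\in G:\dist(x,\partial G)>\tau\}$. By Lemma \ref{lem-collar} and compactness,
$\supp\psi\subset G_\tau-G_\tau$ for some $\tau>0$. For $0<\rho<\tau/(4\sqrt N)$ let
\[
\mathcal Z:=\rho\ZZ^N\cap G_{\tau/2},\qquad
\mathcal B:=\{b\in\rho\ZZ^N:\ (b+[0,\rho]^N)\cap\supp\psi\ne\emptyset\}.
\]
Then $\mathcal B\subset\mathcal Z-\mathcal Z$. Indeed, let $y-x\in b+[0,\rho]^N$ with
$x,y\in G_\tau$, and let $z$ be a lattice point with $|z-x|\le\sqrt N\rho$. Then
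$|z+b-y|\le2\sqrt N\rho$, so $z$ and $z+b$ lie in $\mathcal Z$.

For $0<\theta<\rho/2$ and $a\in\rho\ZZ^N$ put $E_a:=a+(\theta,\rho-\theta)^N$. Since
$\psi/K\in C_c(\RR^N\setminus\{0\})$, we can fix first $\rho$ and then $\theta$ so small that, for
suitable numbers $c_b$,
\begin{equation}\label{approx}
\Big\|\psi-\sum_{b\in\mathcal B}c_bK\one_{E_b}\Big\|_{L^1}<\frac\varepsilon2 .
\end{equation}
Choose $\eta>0$ with $2\eta\sum_b|c_b|<\varepsilon/2$. The cubes $E_a$ and the balls $B(a,\theta)$,
$a\in\mathcal Z$, are pairwise disjoint and compactly contained in $G$.

{\bf Step 2.} We make the state cross zero at each grid point, and then remove the cubes from its
zero set one at a time. Let $\mathcal Z=\{a_1,\dots,a_m\}$. Take $\chi\in C_c^\infty(B(0,\theta))$
with $\chi(x)=x_1$ near $0$. Take $\varphi_i\in C_c^\infty(\Omega)$ positive on $E_{a_i}$ and zero
elsewhere. For positive numbers $t_0,\dots,t_m$ define
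\[
v_0:=u_0+t_0\sum_{z\in\mathcal Z}\chi(\cdot-z),\qquad v_i:=v_{i-1}+t_i\varphi_i\quad(1\le i\le m).
\]
The sets $Z_i:=\{y\in\cO:v_i(y)=0\}$ do not depend on these numbers, and $Z_{i-1}$ is the disjoint
union of $Z_i$ and $E_{a_i}$. For $z\in\mathcal Z$ let $\psi_{z,i}:=K\one_{Z_i-z}\in L^1(\RR^N)$.
Proposition \ref{prop-nodal} gives
\begin{equation}\label{exact}
\cM(v_i,\psi_{z,i})=0\qquad(z\in\mathcal Z,\ 0\le i\le m).
\end{equation}

We choose $t_0,t_1,\dots,t_m$ in this order, so small that every $v_i$ lies in the given open
neighborhood of $u_0$ and
\[
\cM(v_i,\psi_{z,l})<\eta\qquad(z\in\mathcal Z,\ 0\le l\le i).
\]
This is possible. For $l=i$ the inequality follows from \eqref{exact}. For $l<i$ it holds at
$v_{i-1}$, and it persists for small $t_i$ by Lemma \ref{lem-usc}.

{\bf Step 3.} Let $v:=v_m$. Each $b\in\mathcal B$ can be written as $b=a_i-z$ with
$z\in\mathcal Z$. Then $K\one_{E_b}=\psi_{z,i-1}-\psi_{z,i}$, and so $\cM(v,K\one_{E_b})<2\eta$.
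Together with \eqref{approx}, this gives $\cM(v,\psi)<\varepsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-state}]
Let $\{\psi_i\}\subset C_c(D\setminus\{0\})$ be dense in $L^1(D)$. The set of determining states is
\[
\bigcap_{i,j\in\NN}\{u\in V:\ \cM(u,\psi_i)<1/j\}.
\]
By Lemma \ref{lem-usc}, each set in this intersection is open in $V$, and its trace on $X$ is open
in $X$. By Proposition \ref{prop-dense} it is dense in both spaces. Baire's theorem gives the first
claim. The second follows because $S(\kappa,\cdot)$ is a homeomorphism, and because
$A_\kappa u+u$ is bounded for $u\in X$ by Lemma \ref{lem-basic}(a).
\end{proof}

\section{Proof of Theorem \ref{thm-force}}\label{s-force}

In this section $p\notin2\NN$ and $sp<N$. We can no longer prescribe the state, so we use
properties that a force imposes on the states of all coefficients. A countable intersection of
residual sets is residual, so it suffices to treat one class $\fA_{\alpha,\beta}$. All constants
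below are uniform for $\kappa\in\fA_{\alpha,\beta}$.

\subsection{Small forces that create peaks}

\begin{lemma}\label{lem-peak}
Let $f_0\in L^\infty(\Omega)$, $M:=\|f_0\|_\infty$, $B=B(y_0,2R)\Subset\Omega$ and $t>0$. There is
$\mu>0$ such that $g_r:=\mu r^{-sp}\one_{B(y_0,r)}$ has the following properties. We have
$\|g_r\|_Y\to0$ as $r\to0$. For all small $r$ and all $\kappa\in\fA_{\alpha,\beta}$, the state
$u=S(\kappa,f_0+g_r)$ satisfies
\begin{equation}\label{peak}
u\ge t\ \text{ a.e.\ in }B(y_0,r/2),\qquad\big|\{u>M+2\}\setminus B\big|\le Cr^{Np^\star/p}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|g_r\|_{L^q}=Cr^{N/q-sp}$, and $L^{q_0}(\Omega)\hookrightarrow V^*$. So $\|g_r\|_Y\to0$.
Let $r<\min\{R,1\}$.

{\bf Step 1.} We prove the lower bound with a barrier. Take $\chi\in C_c^\infty(B(0,1))$ with
$0\le\chi\le1$ and $\chi=1$ on $B(0,1/2)$, and put $\Phi:=(t+M)\chi((\cdot-y_0)/r)$. By Lemma
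\ref{lem-basic}(a) and \eqref{reg-frac}, $A_\kappa\Phi\le C_1r^{-sp}$. Set $\mu:=C_1+1$.

Since $u\ge-M$ by Lemma \ref{lem-basic}(b), the function $\varphi:=(\Phi-u-M)_+\in V$ vanishes
outside $B(y_0,r)$. It is a nondecreasing function of $\Phi-u$, so
$\langle A_\kappa u,\varphi\rangle\le\langle A_\kappa\Phi,\varphi\rangle$. Also $u<t$ wherever
$\varphi>0$. Therefore
\[
(\mu r^{-sp}-M-t)\int\varphi\,dx\le\int(f_0+g_r-u)\varphi\,dx\le C_1r^{-sp}\int\varphi\,dx .
\]
If $r^{-sp}>M+t$, this forces $\varphi=0$. Hence $u\ge t$ on $B(y_0,r/2)$.

{\bf Step 2.} Testing the equation with $w:=(u-M)_+$ gives
\[
\tfrac\alpha2[w]^p+\|w\|_{L^2}^2\le\|g_r\|_{L^{q_0}}\|w\|_{L^{p^\star}}
=Cr^{(p-1)N/p^\star}\|w\|_{L^{p^\star}}.
\]
Since $\|w\|_{L^{p^\star}}\le C([w]+\|w\|_{L^2})$, $p\ge2$ and $r<1$, it follows that
\begin{equation}\label{mass}
\int_\Omega w^{p^\star}dx\le Cr^N .
\end{equation}

{\bf Step 3.} We improve \eqref{mass} outside $B$ by a Caccioppoli estimate, as in \cite{DKP}. Let
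$v:=(u-M-1)_+$. Let $0\le\eta\le1$ be Lipschitz, with $\eta=0$ on $B(y_0,R)$ and $\eta=1$ outside
$B$. For all $x,y$,
\begin{multline}\label{cacc}
J(u(x)-u(y))\big((\eta^pv)(x)-(\eta^pv)(y)\big)\\
\ge c\,|(\eta v)(x)-(\eta v)(y)|^p-C\max\{v(x),v(y)\}^p\,|\eta(x)-\eta(y)|^p .
\end{multline}
To see this, assume that $u(x)\ge u(y)$. If $v(y)=0$, the left side is at least $(\eta v)(x)^p$.
Otherwise put $d:=v(x)-v(y)=u(x)-u(y)$, $\bar\eta:=\max\{\eta(x),\eta(y)\}$ and
$e:=v(x)|\eta(x)-\eta(y)|$. The left side is then at least
$(\bar\eta d)^p-p(\bar\eta d)^{p-1}e$, while $|(\eta v)(x)-(\eta v)(y)|\le\bar\eta d+e$. Young's
inequality gives \eqref{cacc}.

Now test the equation with $\eta^pv$. Since $\eta g_r=0$ and $(f_0-u)v\le0$, we have
$\langle A_\kappa u,\eta^pv\rangle\le0$. So \eqref{cacc} gives $[\eta v]^p\le C\int v^p\,dx$. As
$v^p\le w^{p^\star}$, \eqref{mass} yields $\|\eta v\|_V^p\le Cr^N$. By the Sobolev inequality,
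\[
\big|\{u>M+2\}\setminus B\big|\le\int_\Omega(\eta v)^{p^\star}dx\le Cr^{Np^\star/p}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop-generic}
There is a residual set of $f\in Y$ such that, for every $\kappa\in\fA_{\alpha,\beta}$ and every
ball $B\Subset\Omega$, the state $u=S(\kappa,f)$ has the following properties.
\begin{enumerate}
\item For every nonempty open interval $I$, we have $|\{x\in B:u(x)\in I\}|>0$.
\item For every $\varepsilon>0$ there is $M'>0$ such that
$|\{u>M'\}\setminus B|<\varepsilon\,|\{u>M'\}|$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to consider countably many $B$, $I$ and $\varepsilon$. We fix them, and show that each
property holds, for all $\kappa$, on an open dense set of forces. Bounded functions are dense in $Y$,
so we start from $f_0\in L^\infty(\Omega)$ and put $M:=\|f_0\|_\infty$. Let $y_0$ be the center of
$B$.

For (b), apply Lemma \ref{lem-peak} with $t=M+4$ and let $u_r:=S(\kappa,f_0+g_r)$. By
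\eqref{S-cont}, for all $f$ in a neighborhood of $f_0+g_r$ that does not depend on $\kappa$, we have
$\|S(\kappa,f)-u_r\|_{L^2}^2\le r^{Np^\star/p}$. By \eqref{peak} and Chebyshev's inequality, the set
$E:=\{S(\kappa,f)>M+3\}$ satisfies
\[
|E\setminus B|\le Cr^{Np^\star/p},\qquad|E|\ge|B(y_0,r/2)|-r^{Np^\star/p}.
\]
Since $p^\star>p$, property (b) holds in this neighborhood once $r$ is small.

For (a), let $I=(a-2\delta,a+2\delta)$. By Lemma \ref{lem-peak}, a small bounded perturbation of
$f_0$ makes all states at least $|a|+2$ on a ball $B'\subset B$. Because
$S(\kappa,-f)=-S(\kappa,f)$, a second bounded perturbation makes all states at most $-|a|-2$ on some
ball inside $B$. By \eqref{S-cont}, we can take the second perturbation so small that the states
change by less than $|B'|^{1/2}$ in $L^2(\Omega)$.

We obtain a bounded force $f_1$, arbitrarily close to $f_0$, such that each $u_1=S(\kappa,f_1)$
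takes values above $a$ and below $a$ in $B$. By Lemma \ref{lem-basic}(c), $u_1$ takes the value $a$
in $B$, and $|\{x\in B:|u_1-a|<\delta\}|\ge c_0$ with $c_0>0$ independent of $\kappa$. For $f$ near
$f_1$, \eqref{S-cont} gives $\|S(\kappa,f)-u_1\|_{L^2}^2<c_0\delta^2$ for all $\kappa$. This
implies (a).
\end{proof}

\subsection{Recovery of the kernel}

\begin{lemma}\label{lem-rudin}
Let $\nu$ be a signed measure on $\RR$ with $\int(1+|t|)^{p-1}\,d|\nu|(t)<\infty$. If $J*\nu=0$ on
$\RR$, then $\nu=0$.
\end{lemma}

\begin{proof}
The distribution $\widehat J$ is odd and homogeneous of degree $-p$. Hence
$\widehat J(\tau)=c\operatorname{sgn}(\tau)|\tau|^{-p}$ on $\RR\setminus\{0\}$. We have $c\ne0$, for
otherwise $J$ would be a polynomial. So every $\varphi$ with
$\widehat\varphi\in C_c^\infty(\RR\setminus\{0\})$ equals $\varphi_1*J$ for a Schwartz function
$\varphi_1$. By Fubini's theorem, $\varphi*\nu=\varphi_1*(J*\nu)=0$. Thus the continuous function
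$\widehat\nu$ vanishes away from $0$, and $\nu=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-force}]
Let $f$ be as in Proposition \ref{prop-generic}. Suppose that $\kappa_1,\kappa_2\in\fA_{\alpha,\beta}$
have the same state $u$, and that $k:=(\kappa_1-\kappa_2)K$ is bounded. Define
\[
T(x,t):=\int_\cO k(x-y)J(t-u(y))\,dy
=J(t)\,(k*\one_\cO)(x)+\big(k*(J(t-u)-J(t))\big)(x).
\]
We have $k\in L^1\cap L^\infty$, and $t\mapsto J(t-u)-J(t)$ is continuous with values in
$L^1(\RR^N)$. So $T$ is continuous. By \eqref{A-point}, $T(x,u(x))=0$ for a.e.\ $x\in\Omega$. If $T$
were nonzero at some point of $\Omega\times\RR$, it would be nonzero on a product $B\times I$. This
contradicts Proposition \ref{prop-generic}(a). Hence $T=0$ on $\Omega\times\RR$.

For $x\in\Omega$, let $\nu_x$ be the image under $u$ of the measure $k(x-y)\one_\cO(y)\,dy$. It has a
finite moment of order $p-1$, and $J*\nu_x=T(x,\cdot)=0$. By Lemma \ref{lem-rudin}, $\nu_x=0$. In
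particular,
\begin{equation}\label{level}
\int_{\{u>M'\}}k(x-y)\,dy=0\qquad(x\in\Omega,\ M'>0).
\end{equation}

Fix $y_0\in\Omega$. Proposition \ref{prop-generic}(b) gives superlevel sets $E_j$ with
$|E_j\setminus B(y_0,1/j)|<|E_j|/j$ for large $j$. By \eqref{level} and the continuity of
translations in $L^1$,
\[
\int_\Omega|k(x-y_0)|\,dx\le\frac1{|E_j|}\int_{E_j}\|k(\cdot-y_0)-k(\cdot-y)\|_{L^1}\,dy
\longrightarrow0 .
\]
So $k=0$ a.e.\ in $\Omega-y_0$. Countably many of these open sets cover $D$.
\end{proof}

\section{Proof of Theorem \ref{thm-even}}\label{s-even}

Now $p$ is even. We put $m:=p-1$, so that $J(t)=t^m$. With
$\widehat v(\zeta)=\int e^{-i\zeta\cdot x}v(x)\,dx$, define
\[
F_u:\RR^N\to\mathbb C^m,\qquad
F_u(\zeta):=\big(\widehat u(\zeta),\widehat{u^2}(\zeta),\dots,\widehat{u^m}(\zeta)\big).
\]
The equation $F_u=0$ consists of $2m=2p-2$ real conditions. This is the origin of the restriction on
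$N$.

\begin{lemma}\label{lem-null}
Let $u\in V$, and let $\zeta_0,\dots,\zeta_n$ be distinct zeros of $F_u$ with positive first
coordinates. In the regional case assume also that $\widehat{\one_\Omega}(\zeta_\nu)=0$ for all $\nu$.
Then $A_\lambda u=0$ on an $n$-dimensional space of functions \eqref{null}.
\end{lemma}

\begin{proof}
The functions $\cos(\zeta_\nu\cdot h)$ are linearly independent on the open set $D$. So those of their
combinations that have integral zero over $D$ contain an $n$-dimensional space. Let $k$ be such a
combination, extended by zero, and let $\lambda:=k/K$. By \eqref{A-point} and the binomial formula,
\[
A_\lambda u(x)=u(x)^m\int_\cO k(x-y)\,dy
+\sum_{j=1}^m(-1)^j\binom mj u(x)^{m-j}\int_\Omega k(x-y)u(y)^j\,dy .
\]
For $x,y\in\Omega$ we have $x-y\in D$. Thus the $j$-th integral in the sum is a combination of the
numbers $\operatorname{Re}\big(e^{i\zeta_\nu\cdot x}\widehat{u^j}(\zeta_\nu)\big)$, which are zero. The
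first integral vanishes for the same reason in the regional case. In the fractional case it equals
$\int_Dk=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm-even}]
We call a zero of a $C^1$ map from an open subset of $\RR^{2m}$ to $\mathbb C^m$ nondegenerate if the
differential is invertible there. Nondegenerate zeros persist under $C^1$-small perturbations.

{\bf Step 1.} We construct a model. Define $P:\RR^{2m}\to\mathbb C^m$ by
\[
P_l(\theta):=1+e^{-i\theta_{2l-1}}+e^{-i\theta_{2l}}\qquad(1\le l\le m).
\]
The numbers $e^{-2\pi i/3}$ and $e^{-4\pi i/3}$ are linearly independent over $\RR$. So the points
\[
\theta^{(\nu)}:=\tfrac{2\pi}3(1,2,1,2,\dots,1,2)+2\pi\nu e_1\qquad(0\le\nu\le n)
\]
are nondegenerate zeros of $P$. Fix $\varrho>\max_\nu|\theta^{(\nu)}|$. For $|\theta|<\varrho$ define
$\iota(\theta)\in\RR^N$ by
\[
\iota(\theta):=(\theta,0,\dots,0)\ \text{ (fractional case)},\qquad
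\iota(\theta):=\big(\theta,\sqrt{\varrho^2-|\theta|^2},0,\dots,0\big)\ \text{ (regional case)}.
\]
The assumptions on $N$ make this possible.

Take a nonzero function $0\le\eta\in C_c^\infty(B(0,1/(2\varrho)))$. Then
$\operatorname{Re}\widehat{\eta^j}(\zeta)>0$ for $|\zeta|\le\varrho$. Set
\[
w(x):=\sum_{l=1}^ml\,\big(\eta(x-3le_1)+\eta(x-3le_1-e_{2l-1})+\eta(x-3le_1-e_{2l})\big).
\]
The $3m$ translates of $\eta$ have disjoint supports, so
\[
\widehat{w^j}(\iota(\theta))=\widehat{\eta^j}(\iota(\theta))\sum_{l=1}^ml^j\,e^{-3il\theta_1}P_l(\theta)
\qquad(1\le j\le m).
\]
The Vandermonde matrix $(l^j)_{j,l}$ is invertible. Hence $F_w\circ\iota$ is the product of a smooth
invertible matrix and $P$, and each $\theta^{(\nu)}$ is a nondegenerate zero of $F_w\circ\iota$.

{\bf Step 2.} We insert the model into an arbitrary state. Let $u_0\in C_c^\infty(\Omega)$,
$x_0\in\Omega\setminus\supp u_0$ and $L\in\NN$, and put
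\[
u_r:=u_0+r^Lw\big((\cdot-x_0)/r\big).
\]
As $r\to0$, $u_r\to u_0$ in $C^{L-1}$. For small $r$ the two summands have disjoint supports in
$\Omega$, and therefore
\[
r^{-Lj-N}e^{ix_0\cdot\zeta/r}\,\widehat{u_r^j}(\zeta/r)
=\widehat{w^j}(\zeta)+r^{-Lj-N}e^{ix_0\cdot\zeta/r}\,\widehat{u_0^j}(\zeta/r).
\]
Since $\widehat{u_0^j}$ is a Schwartz function, the last term tends to $0$ in $C^1$ on compact subsets
of $\RR^N\setminus\{0\}$. So for small $r$, the map $\theta\mapsto F_{u_r}(\iota(\theta)/r)$ has a
nondegenerate zero near each $\theta^{(\nu)}$.

In the regional case $\Omega$ is a ball. Then $\widehat{\one_\Omega}$ vanishes on spheres centered at
the origin with radii $\varrho_i\to\infty$, given by the zeros of a Bessel function. We take
$r=\varrho/\varrho_i$ with $i$ large. All points $\iota(\theta)/r$ then lie on one of these spheres.

{\bf Step 3.} Fix such an $r$. For $j\le m$, the map $u\mapsto u^j$ is continuous from $V$ to
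$L^1(\Omega)$. Hence $u\mapsto F_u$ is continuous from $V$ to $C^1(\RR^N;\mathbb C^m)$. The $n+1$ zeros
from Step 2 therefore persist for all $u$ in an open $V$-neighborhood of $u_r$, and Lemma
\ref{lem-null} applies to these $u$. Let $\mathcal U_n$ be the union of all such neighborhoods. As
$u_0$ and $L$ are arbitrary, $\mathcal U_n\cap X$ is dense in $X$ and in $V$.

Finally, let $\kappa\in\fA$. The preimage of $\mathcal U_1$ under the homeomorphism $S(\kappa,\cdot)$ is
open and dense in $V^*$. For $f$ in this set and $u=S(\kappa,f)$, take $\lambda\ne0$ of the form
\eqref{null} with $A_\lambda u=0$. For small $|t|$ we have $\kappa+t\lambda\in\fA$ and
$A_{\kappa+t\lambda}u+u=f$.
\end{proof}

\section{Recovery of the coefficient by optimal control}\label{s-ocp}

Once uniqueness is known, Corollary \ref{cor-ocp} follows from the standard argument for total
variation regularization \cite{AV}.

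\begin{proof}[\bf Proof of Corollary \ref{cor-ocp}]
Consider a sequence $\kappa_n$ in $\fA_{ad}$ with bounded total variation. By the local compactness of
$BV$ and the box constraints, a subsequence converges a.e.\ to some $\kappa\in\fA_{ad}$, and
$\int_D|\nabla\kappa|\le\liminf\int_D|\nabla\kappa_n|$. Let $u:=S(\kappa,f)$. Then
$u=S(\kappa_n,f+A_{\kappa_n-\kappa}u)$, and $A_{\kappa_n-\kappa}u\to0$ in $V^*$ by H\"older's inequality
and dominated convergence. So $S(\kappa_n,f)\to S(\kappa,f)$ in $V$ by \eqref{S-cont}. As in \cite{AW},
this shows that \eqref{ocp} has solutions.

Now let $\kappa_n$ be the minimizers in the statement, and let $u_n:=S(\kappa_n,f)$. Comparison with
$\kappa^\dagger$ gives
\[
\frac12\|u_n-\xi^{(n)}\|_{L^2}^2+\gamma_n\int_D|\nabla\kappa_n|
\le\frac12\|u^\dagger-\xi^{(n)}\|_{L^2}^2+\gamma_n\int_D|\nabla\kappa^\dagger| .
\]
Hence $u_n\to u^\dagger$ in $L^2(\Omega)$ and
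$\limsup\int_D|\nabla\kappa_n|\le\int_D|\nabla\kappa^\dagger|$. By the first paragraph, every subsequence
has a further subsequence that converges a.e., and so in $L^1(D)$, to some $\kappa\in\fA_{ad}$ with
$S(\kappa,f)=u^\dagger$. Under either hypothesis of the corollary, $\kappa=\kappa^\dagger$. So the whole
sequence converges to $\kappa^\dagger$, and lower semicontinuity gives the convergence of the total
variations.
\end{proof}

\end{document}
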